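# An Almost Linear Time Hierarchical Algorithm for Sampling Truncated Multivariate Normal Distributions with Low-rank Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N$-dimensional normal distribution conditioned on a box, when the covariance matrix or its inverse is given as a hierarchical matrix with off-diagonal blocks of rank at most $r$. For every $\delta\in(0,1]$, we give a randomized algorithm that returns a sample within total variation distance $\varepsilon$ in an expected $N^{1+\delta}(rL)^{O(1/\delta)}$ real-arithmetic operations. Here $L$ is logarithmic in $N/\varepsilon$ and in the scales of the data, including the condition number. The bound includes all preprocessing, and it is $N^{1+o(1)}$ when $rL=N^{o(1)}$. Expectations of arbitrary square-integrable functions follow at the Monte Carlo rate. The algorithm also samples polytopes given with a tree decomposition of small width. It combines a preconditioner learned from the forces along a few trajectories with a cutting-plane method that balances the subproblems without computing their integrals.

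## 1. Introduction

This paper concerns the expectation
$$
\mathbb E[H(X)\mid \mathbf a\le X\le \mathbf b]=\frac{\int_{\mathbf a}^{\mathbf b}H(x)\,e^{-x^TAx/2}\,dx}{\int_{\mathbf a}^{\mathbf b}e^{-x^TAx/2}\,dx},\tag{1}
$$
where $X\sim N(0,\Sigma)$ in $\mathbb R^N$ and $A=\Sigma^{-1}$. Such truncated multivariate normal (TMVN) distributions arise in probit and skew-normal models and in the analysis of censored data.

Huang, Fang, Turkiyyah, Cao, Genton and Keyes [15] observed that when $A$ has low-rank off-diagonal blocks, a few auxiliary variables decouple the integrals in (1) at each node of a binary tree. Their $O(N)$ quadrature tabulates functions of these variables. Its prefactor is therefore exponential in the rank, and $H$ must be a short sum of products. They identify the prefactor as the main limitation, and suggest combining divide and conquer with Monte Carlo.

Importance sampling [3, 13] can exploit hierarchical or sparse structure to make each draw cheap [5, 12], but this does not bound the number of draws. General log-concave and polytope samplers [14, 19] have guarantees, but their cost is far from linear. The usual annealing schedule alone has about $\sqrt N$ stages. For *optimization* over polytopes of small treewidth, nearly linear time is known [9].

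The purpose of this paper is to obtain a counterpart for sampling. If the blocks have rank at most $r$, we sample the TMVN in expected time $N^{1+\delta}(rL)^{O(1/\delta)}$, starting from the matrix and the box alone. The conditioning and the size of the box enter only through the logarithmic parameter $L$. We know of no earlier almost linear bound in this generality, even for bounded rank.

There are two obstacles, and the algorithm has one part for each.

- **Finding a preconditioner.** Hamiltonian Monte Carlo with reflections [22] is fast if it has a good sparse mass matrix. An empirical covariance needs about $N$ samples. We instead measure the forces that each subtree exerts on its ancestors. The errors of these measurements are summable over the tree. To prove this we use the theorem of Liu, Sun and Xiong [18], which extends the recent proof of the logarithmic Brunn–Minkowski inequality [21].
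- **Finding the first sample.** Samples of subproblems can be merged, as in [17], but the subproblems may disagree about their shared variables by $\sqrt N$ standard deviations or more. We remove the disagreement by linear tilts, using few recursive calls per subproblem. The closest earlier result is the decomposable minimization method of [8], which works with epigraphs. Our function values are logarithms of unknown integrals, so we give a method that uses approximate gradients only.

Section 2 gives the definitions and the main theorems. Section 3 shows how to maintain a preconditioner, and Section 4 presents the divide-and-conquer algorithm. Section 5 discusses generalizations and limitations, and Section 6 concludes.

## 2. Low-rank Matrices and Tree Systems

Halve the index set $\{1,\dots,N\}$ recursively down to singletons. A symmetric matrix has **hierarchical rank $r$** if the block coupling any two sibling clusters has rank at most $r$. We assume these blocks are given in factored form.

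Arithmetic on reals, elementary functions and standard random variates have unit cost. The letter $C$ denotes absolute constants, and $Q[c]=c^TQc$.

**Theorem 2.1.** *Let $\Sigma$ or $A$ be given with hierarchical rank $r\ge1$. Let $k\ge1$, $\varepsilon\in(0,\frac12)$, $\delta\in(0,1]$ and $L\ge2+\log(Nk/\varepsilon)$. Assume that the eigenvalues of $\Sigma$ lie in $[e^{-L},e^L]$, that $b_i-a_i\ge e^{-L}$, and that every finite endpoint has absolute value at most $e^L$.*

*(a) One can generate $k$ points whose joint law is within total variation distance $\varepsilon$ of $k$ independent TMVN samples, at expected cost $kN^{1+\delta}(rL)^{C/\delta}$.*

*(b) One can estimate $\log\mathbb P(\mathbf a\le X\le\mathbf b)$ within $\varepsilon\sqrt N$, with probability at least $3/4$, at expected cost $\varepsilon^{-2}N^{1+\delta}(rL)^{C/\delta}$.*

Averaging $H$ over the points in (a) estimates (1) with standard error $\mathrm{sd}(H)/\sqrt k$, outside an event of probability $\varepsilon$. No structure is required of $H$.

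We work with a larger class of distributions, which is closed under subdivision. A **tree system** has a variable $x_v\in[-1,1]$ at each of the $n$ vertices of a rooted tree, a linear term $\gamma\cdot x$, and $m$ **factors**. A factor is either a square $\frac12(\alpha\cdot x)^2$ or a wall $\alpha\cdot x\le\beta$. It is attached to a vertex, and involves only the variables on the path from the root to that vertex. Every leaf carries a factor, possibly zero. The faces of the cube are also called walls, but are not counted in $m$.

Let $V$ be the sum of the linear term and the squares. The law $\mu$ of the system has density $e^{-V}/Z$ on the polytope cut out by the walls. The system is **$\Lambda$-bounded** if

- each root path has at most $\Lambda$ vertices;
- $m$ and all coefficients are at most $e^\Lambda$ in absolute value;
- the polytope contains a ball of radius $e^{-\Lambda}$, which need not be known.

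**Theorem 2.2.** *Consider a $\Lambda$-bounded tree system, with $k,\varepsilon,\delta$ as above and $\Lambda\ge2+\log(k/\varepsilon)$.*

*(a) One can sample within total variation distance $\varepsilon$ of $\mu^{\otimes k}$ at expected cost $km^{1+\delta}\Lambda^{C/\delta}$.*

*(b) One can estimate $\log Z$ within $\varepsilon\sqrt m$, with probability at least $3/4$, at expected cost $\varepsilon^{-2}m^{1+\delta}\Lambda^{C/\delta}$.*

*Proof of Theorem 2.1 from Theorem 2.2.* Let $\ell=1+\lceil\log_2N\rceil$. Recursive use of the Woodbury formula inverts a positive definite matrix of hierarchical rank $r$ in $N(r\ell)^C$ operations, and the inverse has hierarchical rank at most $2r\ell$. So we may assume $\Sigma$ is given, with rank $r'=2r\ell$.

We apply a real version of the decoupling in [15], chosen by canonical correlations. At a cluster, write the current matrix as
$$
\begin{pmatrix}\Sigma_1&U_1DU_2^T\\U_2DU_1^T&\Sigma_2\end{pmatrix},\qquad U_i^T\Sigma_i^{-1}U_i=I,
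$$
where $D$ is diagonal with entries in $(0,1)$. Subtract $GG^T$, where $G=\binom{U_1}{U_2}D^{1/2}$. This leaves the two positive definite blocks $\Sigma_i-U_iDU_i^T$, on which we recurse. At a singleton, let $G$ be the square root.

By induction, the total correction at a cluster has range in the span of the original off-diagonal column spaces of that cluster and its ancestors, restricted to the cluster. Hence every $G$ has at most $r'\ell$ columns, and the total cost is $N(r\ell)^C$.

Collecting the matrices $G$ gives $X=Wz$ with $z$ standard normal. Arrange the variables of each cluster in a chain, adding a dummy variable if there are none. Each $X_i$ then involves one root path, of length at most $r'\ell^2$.

The polyhedron $\{\mathbf a\le Wz\le\mathbf b\}$ contains a ball of radius $e^{-CL}$ within distance $e^{CL}$ of the origin. Restricting to a cube of side $e^{C'L}$ therefore removes conditional mass at most $e^{-2L}$. After rescaling we have an $(rL)^C$-bounded tree system with $m\le N(rL)^C$. Apply Theorem 2.2 with $\varepsilon/(rL)^C$ in place of $\varepsilon$. ∎

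We use the following facts about log-concave laws; for the first two see [4, 19]. Marginals and conditionals of such laws are log-concave.

**(F1)** In one dimension, with mean $\bar t$ and standard deviation $\sigma$, the density is at most $\sigma^{-1}\min(1,Ce^{-|t-\bar t|/(C\sigma)})$. Each side of $\bar t$ has mass at least $1/e$, and $\sigma\le\bar t$ for a nonnegative variable. Consequently, two log-concave laws on $\mathbb R^n$ at total variation distance at most $\frac12$ have covariances within a factor $C$. Any seminorm exceeds $t$ times its root mean square with probability at most $Ce^{-t/C}$.

**(F2)** For a density $\rho$ on $\mathbb R^j$ with mean $\bar y$, the function $h=\log(\max\rho/\rho)$ satisfies $h(\bar y)\le\mathbb Eh\le j$. If $\rho$ is isotropic, $d\ge2$ and $j\le d+1$, then $\max\rho\ge e^{-d^C}$, $\rho(y)\le\exp(d^C-|y|/d^C)$, and $h\le d^C$ on the ball of radius $1/9$.

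**(F3)** In $\mathbb R^n$, $\operatorname{Var}f\le C\log(2n)\,\|\mathrm{Cov}\|\,\mathbb E|\nabla f|^2$ (Klartag [16]).

## 3. Part I: Maintaining a Preconditioner

In this section the system is $d$-bounded, with $d$ larger than an absolute constant, and $\Omega=\mathrm{Cov}(\mu)^{-1}$. For a vertex $v$, let $I_v$ be its subtree, $s_v$ the variables at its strict ancestors, and $y_v=(s_v,x_v)$.

A **preconditioner** is a sum $B=\sum_vB_v$, where $B_v$ is a positive semidefinite form in $y_v$. For $K\ge1$, it is **$K$-good** if
$$
B\preceq K\Omega,\qquad(\alpha\cdot c)^2\le K\operatorname{Var}(\alpha\cdot x)\,B[c]\quad\text{for all walls }\alpha\text{ and all }c.\tag{2}
$$
The faces of the cube make such a $B$ positive definite. Put $M=B+V''$. The Brascamp–Lieb inequality gives $V''\preceq\Omega$, so $M\preceq2K\Omega$.

### 3.1. Dynamics on a Hierarchical Tree

A **round** starts from $x$ and draws independent $p\sim N(0,M)$, $\zeta\sim N(0,B)$ and $\tau\sim\mathrm{Exp}(1)$. For time $\tau$ it follows
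$$
\dot x=M^{-1}p,\qquad\dot\zeta=B\dot x,\qquad\dot p=-\nabla V-\zeta,
$$
with elastic reflection at the walls. The flow preserves $\mu\otimes N(0,M)\otimes N(0,B)$ and is reversed by $p\mapsto-p$. Between collisions each coordinate is a combination of $1,\cos t,\sin t$, as in [22].

A **round below $v$** is the same construction for the conditional law of $x_{I_v}$ given $s_v$. It uses the $I_v\times I_v$ blocks of $M$ and $B$.

For the analysis we **soften** each wall into a factor $\kappa\chi(\alpha\cdot x-\beta)$ of $V$, keeping $M$ fixed. Here $\chi$ is smooth, convex, zero exactly on $(-\infty,0]$, and eventually affine. As $\kappa\to\infty$ the laws converge in total variation and in moments.

Almost every reflected trajectory has finitely many collisions in bounded time, each transversal and interior to a facet. At such a collision the soft trajectory converges to the reflected one, and the wall force converges to the impulse. Over any fixed number of rounds, the positions and the time integrals of affine functions against the force therefore converge in law. We may thus prove estimates for soft systems, uniformly in large $\kappa$, and pass to the limit.

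For a vector field $u$ write $\nabla^*u=\nabla V\cdot u-\operatorname{div}u$. Call $u$ a *test field* if $u=\nabla\varphi$ with $\varphi\in C_c^\infty$. For test fields,
$$
\mathbb E(\nabla^*u)^2=\mathbb E\big[V''[u]+\|\nabla u\|_{HS}^2\big],\tag{3}
$$
and the functions $\nabla^*u$ are dense among mean-zero functions in $L^2$ [7]. In coordinates with $M=I$, the generator $\mathcal X$ of the flow satisfies
$$
\mathcal X(p\cdot u)=-\nabla^*u+\mathcal E(u),\qquad\mathcal E(u)=p^T(\nabla u)p-\operatorname{div}u-\zeta\cdot u.\tag{4}
$$
Given $x$, the term $\mathcal E(u)$ has mean zero and variance at most $2\|\nabla u\|_{HS}^2+|u|^2$. The next lemma uses this test function in the manner familiar from hypocoercivity; compare [10].

**Lemma 3.1.** *If the covariance is at most $K'M^{-1}$, with $K'\ge1$, then the transition operator $P$ of a round is positive semidefinite and has spectral gap at least $1/(CdK')$. The same holds below $v$.*

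*Proof.* Let $f(x)$ have mean zero and spectral measure $\sigma_f$ for the unitary flow. By time reversal,
$$
\langle f,(I-P)f\rangle=\int\frac{t^2}{1+t^2}\,d\sigma_f(t)\le\|f\|^2.
$$
For a test field, (F3) gives $\mathbb E|u|^2=\mathbb E[\varphi\nabla^*u]\le CdK'\|\nabla^*u\|^2$. With $\Phi=p\cdot u$, equations (3) and (4) give $\|\Phi\|^2+\|\mathcal X\Phi\|^2\le CdK'\|\nabla^*u\|^2$. Cauchy–Schwarz in the spectral representation yields
$$
\langle f,\nabla^*u\rangle^2=\langle f,\mathcal X\Phi\rangle^2\le CdK'\,\langle f,(I-P)f\rangle\,\|\nabla^*u\|^2.
$$
Let $\nabla^*u\to f$. For bounded continuous $f$ the resulting inequality passes to hard walls, which suffices. ∎

**Lemma 3.2.** *Let $B$ be $K$-good and $x\sim\mu$. Let $n_v$ count the variables and factors in $I_v$. A round below $v$ can be simulated at expected cost $n_v(dK)^C$, outside an event of probability $e^{-(dK)^2}$.*

*Proof.* Cholesky elimination from the leaves gives coordinates in which the mass matrix is the identity and each wall still involves one path. A reflection changes at most $d$ of the sinusoids.

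Scale each wall to have a unit normal in the moving coordinates, ignoring walls with no moving component. By (2) and (F1), its slack $S_i$ has density at most $\sqrt K$ under $\mu$. By stationarity it is hit at rate at most $\sqrt K$.

All velocity coordinates stay below $(dK)^C$ outside the stated event. Indeed, velocities have Gaussian tails initially and, under the flux measure, at collisions. Between collisions the acceleration is at most $e^{Cd}\sqrt K$, so level crossings are controlled by the same Gaussian tail. Let $\varpi=(dK)^C$ be the resulting bound on $|\dot S_i|$, and put $\theta=1/(n\sqrt K)$.

We keep the walls in a priority queue. If an inspection finds $S_i>\theta$, the next one occurs after time $S_i/(2\varpi)$. Otherwise the wall is *active* for time $\theta/\varpi$ and is then inspected again. The exact hitting time of an active wall is computed on activation and after every collision.

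Wall $i$ is inspected at most $1+C\varpi\int_0^\tau dt/\max(S_i,\theta)$ times. This has expectation at most $(dK)^C$.

It remains to bound the rate of collisions while $S_i\le2\theta$. Use the metric $M$ on all the variables, and let $\nu$ be surface measure weighted by the density of $\mu$. The rate is at most $\nu\{S_i\le2\theta\}$. Put $\phi(t)=(1-t/4\theta)_+$ and apply the divergence theorem to $\phi(S_i)(x-\bar x)$, where $\bar x$ is the mean. Every wall is at distance at least $K^{-1/2}$ from $\bar x$, so
$$
\frac{\nu\{S_i\le2\theta\}}{2\sqrt K}\le\mathbb E\big[\phi(S_i)\,(n-\nabla V\cdot(x-\bar x))\big]+\mathbb E\big[\phi'(S_i)(S_i-\mathbb ES_i)\big].
$$
By convexity and (F2), $-\nabla V\cdot(x-\bar x)\le V(\bar x)-V(x)\le n$. The first term is thus at most $8n\theta\sqrt K=8$. The second is at most $C$ by (F1). ∎

### 3.2. Convexity based Analysis

We use the following theorem of Liu, Sun and Xiong, from which they deduce their centered logarithmic Brunn–Minkowski inequality [18, proof of Theorem 1.1].

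> If $\alpha_1,\alpha_2,\dots$ are finitely many vectors that positively span $\mathbb R^n$, then
> $$\mathcal H(t)=\inf_{g\in\mathbb R^n}\ \log\int_{\{x:\ \alpha_i\cdot x\le e^{t_i}\ \forall i\}}e^{-g\cdot x}\,dx$$
> is concave in $t$.

The next lemma is an infinitesimal consequence.

**Lemma 3.3.** *Let $\mu\propto e^{-\sum_jF_j}$ have mean $\bar x$, where the $F_j$ are smooth, convex and $\mu$-integrable. Put*
$$
\omega_j=1+\mathbb EF_j-F_j+\nabla F_j\cdot(x-\bar x)\ge1.
$$
*Then for every $c$,*
$$
\sum_j\min_{\lambda\in\mathbb R}\mathbb E\frac{(\partial_cF_j-\lambda)^2}{\omega_j}\le\mathrm{Cov}(\mu)^{-1}[c].
$$

*Proof.* First take a density proportional to $e^{-g_0\cdot x}$ on a polytope with facets $\alpha_i\cdot x\le\beta_i$, translated to have mean zero. Let $f_i$ be the derivative of the log-integral in $\beta_i$. The infimum defining $\mathcal H(\log\beta)$ is attained at $g_0$, so $(f_i\beta_i)_i$ is a supergradient there.

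Translating the polytope by $-c$ changes $\mathcal H$ by $g_0\cdot c-\frac12\mathrm{Cov}^{-1}[c]+o(|c|^2)$. By concavity this is at most $\sum_if_i\beta_i\log(1-\alpha_i\cdot c/\beta_i)$. Comparing second-order terms gives
$$
\sum_if_i(\alpha_i\cdot c)^2/\beta_i\le\mathrm{Cov}^{-1}[c].\tag{5}
$$

Next let the $F_j$ be piecewise affine, with $x$ restricted to a cube. Apply (5) to $e^{-\sum_j z_j}$ on $\{F_j(x)\le z_j\le R\}$, in a direction $(c,\lambda)$, and let $R\to\infty$. For the facet given by an affine piece of $F_j$, the number $f_i$ tends to the probability that the piece is active. Its slack at the mean tends to the value of $\omega_j$ on that piece. The minimum over $\lambda$ of the right side of (5) is $\mathrm{Cov}(x)^{-1}[c]$, which proves this case.

Finally, approximate each $F_j$ uniformly on expanding cubes by maxima of tangent planes. The gradients converge almost everywhere, and Fatou's lemma applies. ∎

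Now consider a softened tree system. Let $V^v$ be the sum of the terms attached in $I_v$, with $\gamma_ux_u$ attached to $u$. Define the convex functions
$$
F_v(s_v)=-\log\int e^{-V^v}dx_{I_v},\qquad U_v(y_v)=(\text{terms attached at }v)+\sum_{u\text{ child of }v}F_u.
$$
The conditional density of $x_v$ given $s_v$ is $\rho_v=e^{F_v-U_v}$.

Let $\omega_v$ and $\lambda_v(c)$ be the weight and the minimizer in Lemma 3.3 for $U_v$. Define quadratic forms in the path coordinates of $c$ by
$$
a_v[c]=(\partial_cU_v-\lambda_v(c))^2/\omega_v,\qquad\bar a_v=\mathbb Ea_v.
$$
The $U_v$ at a given depth are summands of the marginal potential of the variables down to that depth. Applying Lemma 3.3 at each depth gives
$$
\sum_v\bar a_v\preceq d\,\Omega.\tag{6}
$$

We write $\mathbb E_s$ for conditioning on $s_v=s$. Let $f=\partial_cV^v-\mathbb E_s\partial_cV^v$. Then $F_v''[c]=\mathbb E_s(V^v)''[c]-\mathbb E_sf^2$. Together with (3), this gives the variational identity (compare [2])
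$$
\mathbb E_s\big[(V^v)''[c-u]+\|\nabla u\|_{HS}^2\big]=F_v''(s)[c]+\mathbb E_s(f-\nabla^*u)^2\tag{7}
$$
for test fields $u$ on $\mathbb R^{I_v}$, in any Euclidean metric.

We also need three low-dimensional estimates, proved in the Appendix. For a vector $Y$ of at most $d$ of the variables, let $h_Y$ be as in (F2), and put $\omega_Y^+=1+d+\nabla h_Y\cdot(Y-\mathbb EY)\ge1$.

**Lemma 3.4.** *Let $\xi$ be an affine function of $x$.*

*(a) $\mathbb E[\xi^2\mid Y]\le d^C(1+h_Y)^2\,\mathbb E\xi^2$.*

*(b) The residual of $\xi$ after affine regression on $Y$ has variance at most $d^C\,\mathbb E\operatorname{Var}(\xi\mid Y)$.*

*(c) Let $S$ be a subvector of $Y$, with mean $\bar s$. Call $s$ typical if $h_S(\bar s+(1+d^{-5})(s-\bar s))\le d^5$. This has probability at least $1-3d^{-4}$. For typical $s$, we have $h_S(s)\le d^5$ and $\mathbb E[\omega_Y^+(1+h_Y)^2\mid S=s]\le d^C$.*

The following theorem bounds the response of each subtree to its ancestors. The important point is that the bounds sum over the tree with no loss proportional to its size.

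**Theorem 3.5.** *For a softened system there are positive semidefinite forms $Q_v$, with $\sum_vQ_v\preceq d^C\Omega$, that have the following property. For each $v$, with probability at least $1-d^{-3}$ over $s=s_v$, all vectors $c$ and all affine functions $\xi$ satisfy*

*(a) $F_v''(s)[c]\le Q_v[c]$;*

*(b) $\mathrm{Cov}_s(\xi,\partial_cV^v)^2\le Q_v[c]\operatorname{Var}\xi$;*

*(c) $\operatorname{Var}_s\xi\le d^C\operatorname{Var}\xi$.*

*Proof.* We repeatedly use the matrix Markov inequality: a random positive semidefinite form in at most $d$ variables is bounded by $d/\eta$ times its mean, except with probability $\eta$. Part (c) holds for typical $s$ by Lemma 3.4(a).

**Part (a).** In the single variable $x_v$, let $w=w(c)$ solve $\nabla^*w=\partial_c(U_v-F_v)$, with $\rho_vw$ vanishing at infinity. Integrating once and using Cauchy–Schwarz,
$$
(\rho_vw)^2\le\mathbb E[a_v[c]\mid s_v]\ \mathbb E[\omega_v\mid s_v].
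$$
The marginal potential of $y_v$ is $U_v$ plus a convex function. Hence $\omega_v\le\omega_{y_v}^+$ and $\mathbb E\omega_v\le2d+1$.

Let $\iota(t)$ be the value of $\rho_v$ at its $t$-quantile. Then $\iota$ is concave and $U_v''[e_v]/\rho_v^2=-\iota''/\iota$. The integral of this ratio over $[\eta,1-\eta]$ is at most $2/\eta^2$. By Markov's inequality, outside an event of probability $d^{-5}$,
$$
U_v''[e_v]\,w(c)^2\le d^C\bar a_v[c]\quad\text{for all }c.\tag{8}
$$

Let $E_v$ be the event that (8) holds at all strict ancestors of $v$. It depends only on $s_v$. Put $N_v=\mathbb E[1_{E_v}F_v'']$.

The one-dimensional case of (7), with Fatou's lemma, gives $F_v''[c]\ge\mathbb E[U_v''[c-we_v]\mid s_v]$. Moreover,
$$
\sum_{u\text{ child of }v}F_u''[c]\le U_v''[c]\le(1+\tfrac1d)\,U_v''[c-we_v]+(1+d)\,U_v''[e_v]w^2.
$$
Taking expectations on the event that (8) holds at $v$ and above,
$$
\sum_{u\text{ child of }v}N_u\preceq(1+\tfrac1d)N_v+d^C\bar a_v.
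$$
At the root $N_v=0$, and the depth is at most $d$. So (6) gives $\sum_vN_v\preceq d^C\Omega$. Matrix Markov gives $F_v''(s)\preceq d^5N_v$, except with probability $2d^{-4}$.

**Part (b).** We have $V^v-F_v=\sum_{u\in I_v}(U_u-F_u)$. Each $\partial_c(U_u-F_u)$ has mean zero given the variables outside $I_u$.

Let $\xi_u$ be the part of $\xi$ that involves $I_u$, minus its affine regression on $s_u$. Put $D_u=\mathbb E[\xi_u\mid y_u]-\mathbb E[\xi_u\mid s_u]$. Then
$$
\mathrm{Cov}_s(\xi,\partial_cV^v)=\sum_{u\in I_v}\mathbb E_s\big[D_u\,(\partial_cU_u-\lambda_u(c))\big].
$$
We have $\omega_u\le\omega_{y_u}^+$ and $\mathbb E[\omega_{y_u}^+\mid s_u]=\omega_{s_u}^++1$. Lemma 3.4(a) and (c) therefore give $\mathbb E_s[\omega_uD_u^2]\le d^C\mathbb E\xi_u^2$ for every typical $s$, simultaneously for all $u\in I_v$.

Subtrees rooted at one depth are independent given the shallower variables. So Lemma 3.4(b) gives $\sum_u\mathbb E\xi_u^2\le d^C\operatorname{Var}\xi$. By Cauchy–Schwarz, for typical $s$,
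$$
\mathrm{Cov}_s(\xi,\partial_cV^v)^2\le d^C\operatorname{Var}\xi\sum_{u\in I_v}\mathbb E_sa_u[c].\tag{9}
$$

It remains to replace the last sum by its mean $\bar a^v=\sum_{u\in I_v}\bar a_u$, uniformly in $c$. Only the coordinates of $c$ in $I_v$ and $s_v$ matter. Write $c=c'+c''$, where $c'$ is an $\bar a^v$-minimal extension of the ancestor coordinates of $c$, chosen linearly. Then $c''$ is supported in $I_v$, and $\bar a^v[c]=\bar a^v[c']+\bar a^v[c'']$.

The vectors $c'$ form a space of dimension at most $d$, so matrix Markov handles them, except with probability $d^{-4}$. For $c''$, the left side of (9) equals $(\partial_{c''}\xi)^2$, which does not depend on $s$. We may thus evaluate (9) at a typical $s$ where the sum is at most $2\bar a^v[c'']$.

The forms $Q_v=d^C(N_v+\bar a^v)$ now satisfy all the claims, by (6). ∎

### 3.3. Algorithm Details

**Theorem 3.6.** *There is an absolute constant $C_0$ with the following property. Given a $K$-good preconditioner and $(dK)^C$ independent samples of $\mu$, one can compute a $d^{C_0}$-good preconditioner at expected cost $m(dK)^C$, outside an event of probability $e^{-d}$.*

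The quality of the output does not depend on $K$. The update can therefore be repeated without deterioration.

*Proof.* Use some of the samples to estimate the standard deviation of each $\alpha_i\cdot x$ within a factor 2, and discard them. Let $\xi_i(x)=\alpha_i\cdot x/\hat\sigma_i$ be the normalized wall functions.

**The estimator.** Fix $v$ and a wall $i$ attached in $I_v$. Differentiation and integration by parts give
$$
\partial_c\,\mathbb E[\xi_i\mid s_v]=\xi_i(c)-\mathrm{Cov}_s(\xi_i,\partial_cV^v).\tag{10}
$$
Let $M^v$ be the part of $M$ contributed by the vertices in $I_v$, so that $\sum_vM^v\preceq2dK\Omega$. Let $\hat c$ be the $M^v$-minimal extension to $I_v$ of the ancestor coordinates of $c$.

Starting from one sample, run $T=(dK)^C$ rounds below $v$, and set
$$
\hat J(c)=\xi_i(\hat c)-\widehat{\mathrm{Cov}}(\xi_i,\partial_{\hat c}V^v).
$$
Here $\widehat{\mathrm{Cov}}$ is the covariance formed from time averages along the trajectory, with wall forces counted as impulses. Thus $\hat J$ is a linear function of the ancestor coordinates, and it estimates (10).

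**Its error.** Put $R_v=C(Q_v+M^v/K)$. Then $\sum_vR_v\preceq d^C\Omega$, with no dependence on $K$. We claim that with probability at least $1-2d^{-3}$,
$$
(\xi_i(c)-\hat J(c))^2\le R_v[c]\quad\text{for all }c.\tag{11}
$$

Soften the system, fix $s$ as in Theorem 3.5, and use coordinates on $I_v$ in which the mass matrix is the identity. For a unit vector $z$ supported in $I_v$, the function $z^TMx$ equals $z\cdot x_{I_v}$ plus a function of $s_v$. Its variance is at most $CK$. Theorem 3.5(b) and (c) give
$$
|\mathrm{Cov}_s(x_{I_v},\partial_cV^v)|^2\le CK\,Q_v[c],\qquad\mathrm{Cov}_s(x_{I_v})\preceq d^CK\,I.
$$

Let $f=\partial_{\hat c}V^v-\mathbb E_s\partial_{\hat c}V^v$, and take test fields with $\nabla^*u\to f$. By (7) and Theorem 3.5(a), $\limsup\mathbb E_s\|\nabla u\|_{HS}^2\le Q_v[c]$. Also
$$
\mathbb E_su\to\mathrm{Cov}_s(x_{I_v},\partial_cV^v)-(c-\hat c)_{I_v},\qquad|(c-\hat c)_{I_v}|^2\le M^v[c].
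$$
With (F3), we get $\limsup\mathbb E_s(|u|^2+\|\nabla u\|_{HS}^2)\le(dK)^CR_v[c]$.

Let $\phi=1$ or $\phi=\xi_i-\mathbb E_s\xi_i$. In both cases $\|\phi\|_6+|\nabla\phi|\le(dK)^C$. By (4),
$$
\phi\,\nabla^*u=-\mathcal X(\phi\,p\cdot u)+\phi\,\mathcal E(u)+(\nabla\phi\cdot p)(p\cdot u).
$$
Integrate over one round and apply Hölder's inequality. In the limit,
$$
\Big\|\int_0^\tau\phi f\,dt\Big\|_{3/2}\le(dK)^CR_v[c]^{1/2}.\tag{12}
$$

Consider the map sending an observable of one round to its centered average over $T$ stationary rounds. It has norm at most 2 on $L^1$. By Lemma 3.1, it has norm at most $(dK)^CT^{-1/2}$ on $L^2$. By interpolation, its norm on $L^{3/2}$ is at most $(dK)^CT^{-1/3}$.

Apply this to the two integrals in (12), to $\int_0^\tau\phi\,dt$, and to $\tau$. For $T$ a large enough power of $dK$, and each fixed $c$,
$$
\big|(\widehat{\mathrm{Cov}}-\mathrm{Cov}_s)(\xi_i,\partial_{\hat c}V^v)\big|^2\le R_v[c]/(4d),
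$$
except with probability $d^{-4}$.

The left side depends only on the ancestor coordinates of $c$. We may therefore minimize $R_v$ over the other coordinates, and test on a basis that diagonalizes the resulting form. This bounds the squared error by $R_v[c]/4$ for all $c$, except with probability $d^{-3}$. Together with (10) and Theorem 3.5(b), it proves (11) for soft systems.

As $\kappa\to\infty$, the bounded forms $R_v$ converge along a subsequence, and $\hat J$ converges in law. Condition (11) is closed, so the claim holds for hard walls with the limiting forms.

**Amplification.** The functionals satisfying (11) form a convex set, which is unknown to the algorithm. Repeat the estimate from $d^C$ independent samples. With high probability, at most a fraction $4d^{-3}$ of the repetitions fall outside this set.

The algorithm of [6] finds a point such that every closed half-space containing it contains a fraction $1/(Cd^2)$ of the data. It takes time polynomial in $d$ and in the logarithm of the inverse failure probability. That point lies in the convex hull of the successful repetitions. We obtain functionals $J_{v,i}$ satisfying (11) for all pairs $(v,i)$ simultaneously.

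**Assembly.** Let $v_1,\dots,v_j$ be the path from the root to the vertex of wall $i$. Note that $J_{v_1,i}=0$, and put $J_{v_{j+1},i}=\xi_i$. The increments $g_{v_l,i}=J_{v_{l+1},i}-J_{v_l,i}$ involve only the path to $v_l$, and they sum to $\xi_i$. By (11),
$$
g_{v,i}(c)^2\le2R_v[c]+2\sum_{u\text{ child of }v}R_u[c].
$$

For each $v$, select at most $d$ of the $g_{v,i}$ such that all the others are combinations of them with coefficients in $[-2,2]$. Such a barycentric spanner is found in $d^C$ passes over the list [1]. Let $B'_v[c]=4d\sum g(c)^2$, summed over the selected functionals.

The displayed bound gives $B'\preceq d^C\Omega$. Also $g_{v,i}(c)^2\le B'_v[c]$ for every $i$, so $\xi_i(c)^2\le d\,B'[c]$. Thus $B'$ is $d^{C_0}$-good.

**Cost.** One trajectory serves all walls below $v$. For a basis of at most $d$ vectors $\hat c$, record the cumulative integrals of $1,\cos t,\sin t$ against $\partial_{\hat c}V^v$ at every collision. This costs $d^C$ per collision. The integral of a coordinate against the force is then a sum over its sinusoidal pieces, and each $\xi_i$ involves at most $d$ coordinates. Lemma 3.2 and $\sum_vn_v\le d(n+m)$ complete the proof. ∎

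## 4. Part II: Starting from the Input Alone

Fix a $\Lambda$-bounded system, with $\Lambda$ larger than an absolute constant, and a branching number $2\le q\le m+1$. Put
$$
d=q\Lambda^5,\qquad K_0=d^{C_0},\qquad\eta=e^{-\Lambda^3}.
$$
The recursive procedure returns a requested number of independent samples, together with a $K_0$-good preconditioner that is independent of them.

### 4.1. Divide and Conquer on the Factors

Order the factors by a depth-first traversal, and cut the list into $q$ consecutive groups of nearly equal size. Child $j$ consists of group $j$ and private copies of the variables on its root paths. Each term $\gamma_vx_v$ goes to the first child containing $v$. Let $V_j$ be the potential of child $j$.

A variable that child $j$ shares with another child lies on the path of its first or last factor. So the vector $y_j$ of its shared variables has dimension at most $2\Lambda$.

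Let $y=(y_1,\dots,y_q)$, and let $\Delta(y)$ list the differences between consecutive copies of each variable. Put $\mathcal Y=\ker\Delta$ and $\mathcal G=\mathcal Y^\perp$. A tilt $g\in\mathcal G$ cancels when the copies agree, so we are free to choose it. We seek to minimize
$$
\Psi(g)=\sum_j\psi_j(g_j),\qquad\psi_j(g_j)=\log\int e^{g_j\cdot y_j-V_j},
$$
over $\mathcal G$, each integral being taken over the child's polytope. At a minimizer $g^*$, the tilted children satisfy $\mathbb E\Delta=0$.

Integrating over part of the inner ball gives $\Psi(g)\ge\frac12e^{-\Lambda}|g|-e^{C\Lambda}(1+|\gamma|)$ on $\mathcal G$. Also $\Psi(0)\le e^{C\Lambda}(1+|\gamma|)$. Hence
$$
|g^*|\le G:=e^{C\Lambda}(1+|\gamma|).
$$
All tilts used below have norm at most $\sqrt q\,G$, and there are at most $2\Lambda$ levels of recursion. So all linear terms stay below $e^{C\Lambda^2}$. The children inherit the other bounds on the system.

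### 4.2. Balancing the Children

Let $z$ be the average of $\Lambda^C$ samples of $y_j$ under the tilt $g_j$. By (F1), except with probability $\eta$, it is within $1/10$ of the mean in the isotropic norm. Every half-space containing $z$ then has mass at least $1/4$, so
$$
\psi_j(g')\ge\psi_j(g_j)+z\cdot(g'-g_j)-2\quad\text{for all }g'.\tag{13}
$$
We call the computation of $z$ a *query* to child $j$.

An ordinary cutting-plane method would query all $q$ children at each of at least $q$ steps, which is too many for the recursion. The method below queries one child per step. Its cuts are the affine pieces of Fitzpatrick's function [11], and its output comes from an accuracy certificate in the sense of [20].

**Lemma 4.1.** *With $q\Lambda^C$ queries in total, all satisfying (13), and $d^C$ further operations, one can find $\hat g\in\mathcal G$ with $\Psi(\hat g)\le\Psi(g^*)+3q$.*

*Proof.* Put $R=\sqrt{2q\Lambda}$. This bounds the query answers and the Lipschitz constant of $\Psi$. With $W=(qRG)^C$, define
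$$
\mathcal D=\Big\{(g,y,w)\in\mathcal G\times\mathcal Y\times\mathbb R^q:\ |g|\le G,\ |y|\le R,\ |w|\le W,\ \sum_jw_j=0\Big\}.
$$

Every point $(g^t,y^t,w^t)$ of $\mathcal D$ satisfies $\sum_j(w_j^t-g_j^t\cdot y_j^t)=0$. So some index $j=j(t)$ has $w_j^t\le g_j^t\cdot y_j^t$. Query that child at $g_j^t$, obtaining $z^t$. The nonconstant affine function
$$
\ell_t(g,y,w)=z^t\cdot(g_j^t-g_j)-g_j^t\cdot y_j+w_j
$$
is nonpositive at the current point. It therefore defines a cut, of which we keep the side $\ell_t>0$.

In dimension $D$, Vaidya's method [23] uses $O(D\log(DR_0/r_0))$ such cuts and polynomial work to exclude every ball of radius $r_0$ from a body of radius $R_0$. Here $D=O(q\Lambda)$, and all scales are $e^{O(\Lambda^2)}$. After $q\Lambda^C$ cuts we thus have $\max_{\mathcal D}\min_t\ell_t\le\frac18$. By the minimax theorem and convex programming, we find probability weights $\theta_t$ with $\sum_t\theta_t\ell_t\le\frac14$ on $\mathcal D$.

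Let $\pi_j$ be the total weight of the queries to child $j$. Taking $g=y=0$ and varying $w$ shows that $|\pi_j-1/q|\le(1+RG)/W$. Put $\theta'_t=\theta_t/\pi_{j(t)}$. Since $|\ell_t(g,y,0)|\le3RG$, our choice of $W$ gives
$$
\sum_t\theta'_t\,\ell_t(g,y,0)\le q/2.
$$

Let $\bar g_j=\sum_{t:j(t)=j}\theta'_tg_j^t$. Set $g=g^*$ in the last inequality, and use (13) and convexity:
$$
\Psi(\bar g)-\Psi(g^*)-2q-\bar g\cdot y\le q/2\qquad(y\in\mathcal Y,\ |y|\le R).
$$
The maximum of $-\bar g\cdot y$ is $R\operatorname{dist}(\bar g,\mathcal G)$. The projection $\hat g$ of $\bar g$ onto $\mathcal G$ therefore satisfies the claim. ∎

### 4.3. Merging the Children

On the product of the children's polytopes define
$$
\mu_\lambda=\mathcal Z(\lambda)^{-1}\exp\Big(\hat g\cdot y-\sum_jV_j-\frac\lambda2|\Delta|^2\Big),\qquad0\le\lambda\le\lambda_*=e^{\Lambda^4}.
$$
Replace each shared vertex of the parent's tree by a chain of its copies. On this tree, $\mu_\lambda$ is a $d$-bounded system. At $\lambda=0$ it is the product of the tilted children, and the sum of their preconditioners is $K_0$-good.

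**Lemma 4.2.** *There is an explicit schedule $0=\lambda_0<\lambda_1<\dots<\lambda_*$ of length at most $d^C$ such that*
$$
w_t=\exp\big(-\tfrac12(\lambda_{t+1}-\lambda_t)|\Delta|^2\big)\ge\tfrac34,
$$
*except with $\mu_{\lambda_t}$-probability $\eta$.*

*Proof.* Under the tilt $g^*$, the vector $\Delta$ is centered and log-concave. It has dimension $j\le2q\Lambda$ and norm at most $2\sqrt j$. By (F2), its density satisfies $\rho(tz)\ge e^{-j}\rho(z)$ for $0\le t\le1$. So the event $|\Delta|\le\lambda_*^{-1/2}$ has probability at least $e^{-Cd}$.

On this event $|(\hat g-g^*)\cdot y|\le1$, because $\hat g-g^*\perp\ker\Delta$. Changing the tilt and using Lemma 4.1,
$$
\mathcal Z(\lambda_*)/\mathcal Z(0)\ge e^{\Psi(g^*)-\Psi(\hat g)-Cd}\ge e^{-C'd}.
$$

The function $\log\mathcal Z$ is convex and decreasing, so
$$
\tfrac\lambda2\,\mathbb E_\lambda|\Delta|^2\le\log\frac{\mathcal Z(0)}{\mathcal Z(\lambda)}\le C'd.
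$$
By (F1), $\lambda|\Delta|^2\le d^C$ except with probability $\eta$. Take $\lambda_1=d^{-C''}$ and $\lambda_{t+1}=\min\{(1+d^{-C''})\lambda_t,\lambda_*\}$, with $C''$ large enough. ∎

It follows that $\mu_{\lambda_t}$ is within distance $\eta$ of a law whose density with respect to $\mu_{\lambda_{t+1}}$ is at most 2. By (F1), a $K_0$-good preconditioner for $\mu_{\lambda_t}$ is $CK_0$-good for $\mu_{\lambda_{t+1}}$. Lemmas 3.1 and 3.2 then advance a sample by one stage, with error $O(\eta)$ and expected cost $md^C$.

**Lemma 4.3.** *Keep the first copy of each variable, and restrict a $K_0$-good preconditioner for $\mu_{\lambda_*}$ to $\Delta=0$. This gives the parent's law $\mu$ up to error $\eta$, and a $CK_0$-good preconditioner for it. Moreover,*
$$
\mathcal Z(\lambda_*)=(1+O(\eta))\,Z\,(2\pi/\lambda_*)^{\dim\Delta/2}.
$$

*Proof.* In the coordinates $(x,\Delta)$, which have unit Jacobian, the unnormalized density is $e^{-\lambda_*|\Delta|^2/2}f(x,\Delta)$. Here $f(\cdot,0)$ is the parent's integrand.

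Let $\theta=\lambda_*^{-1/4}$. For $|\Delta|\le\theta$, the exponent in $f$ changes by at most $\theta e^{C\Lambda^2}$. The support of $f(\cdot,\Delta)$ lies between the dilates of the parent's polytope by $1\pm\theta e^{C\Lambda}$ about the center of its inner ball. Therefore
$$
\|f(\cdot,\Delta)-f(\cdot,0)\|_1\le\theta e^{C\Lambda^2}Z.
$$
The region $|\Delta|>\theta$ has relative mass at most $\exp(e^{C\Lambda^2}-\sqrt{\lambda_*}/2)$. So $\mu_{\lambda_*}$ is within $\eta$ of $\mu\otimes N(0,\lambda_*^{-1}I)$, and the formula for $\mathcal Z(\lambda_*)$ holds.

The same dilation argument shows that translation by $e^{-C\Lambda^2}$ changes $\mu$ by at most $\frac14$ in total variation. By Chebyshev's inequality, $\mathrm{Cov}(\mu)\succeq e^{-C\Lambda^2}I$. Thus $\Delta$ contributes negligibly to the variance of each wall function, and (F1) transfers both inequalities in (2). Finally, identifying copies maps root paths to root paths. ∎

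### 4.4. Pseudo-algorithm

> **Algorithm 1: SAMPLE(system, $k$)**
>
> 1. If $m\le q$, solve the problem directly and return.
> 2. Form the $q$ children. Find $\hat g$ by Lemma 4.1, answering each query by a call to SAMPLE.
> 3. Call SAMPLE once more on each child, tilted by $\hat g_j$, for $k+d^C$ points. Combine them into a pool of samples of $\mu_0$, and add the preconditioners.
> 4. At each stage of Lemma 4.2, advance every point of the pool. Then update the preconditioner by Theorem 3.6, and discard the points used for the update.
> 5. Remove the copies by Lemma 4.3, and update once more in the same way. Return the preconditioner and $k$ unused points.

In step 1 the dimension is at most $d$. The ellipsoid method and the rounding and sampling algorithms for general log-concave densities [19] give each sample, with error $\eta$, at cost $d^C$. The form $B[c]=\sum_i(\alpha_i\cdot c)^2/\hat\sigma_i^2$ is $Cd$-good, since there are $O(d)$ walls and $(\alpha_i\cdot c)^2\le\operatorname{Var}(\alpha_i\cdot x)\,\Omega[c]$.

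*Proof of Theorem 2.2(a).* Couple the algorithm with an ideal version, in which the samples are exact at each stage and which halts at the first failure. Points used for an update are discarded. Hence, given all tilts and preconditioners computed so far, the remaining points of the ideal pool are independent with the correct law.

Let $T_\ell(k)$ be the expected ideal cost when $m\le q^\ell$. For some $P=d^C$, we have $T_1(k)\le(k+1)P$ and
$$
T_\ell(k)\le q\Lambda^C\,T_{\ell-1}(P)+q\,T_{\ell-1}(k+P)+(k+1)q^\ell P.
$$
The number of recursive calls is linear in $q$, and the higher powers of $q$ enter only additively. Induction gives
$$
T_\ell(k)\le q^\ell\big(\ell kP+P^2\Lambda^{C'\ell}\big).
$$
With $\ell=\max(1,\lceil\log_qm\rceil)$, this is at most $km\,q^C\Lambda^{C\ell}$. Choose $q=1+\lceil m^{\delta/C}\rceil$. The ideal cost is then at most $T_*=km^{1+\delta}\Lambda^{C''/\delta}$.

There are at most $e^{C\Lambda^2}$ occasions for failure, each of probability $O(\eta)$. So the two versions differ with probability at most $\varepsilon/2$. Stop the actual algorithm after $2T_*/\varepsilon$ operations. By Markov's inequality its total error is at most $\varepsilon$, and its expected cost is at most $2T_*$. ∎

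*Proof of Theorem 2.2(b).* The calls in step 3, followed down from the root, form a tree with at most $2m$ nodes. At an inner node, Lemma 4.3 gives
$$
\log Z=\sum_j\psi_j(\hat g_j)+\sum_t\log\mathbb E_{\lambda_t}w_t+\frac{\dim\Delta}2\log\frac{\lambda_*}{2\pi}+O(\eta).
$$
The terms $\psi_j(\hat g_j)$ are the corresponding quantities $\log Z$ for the children.

At a leaf, use the penalty $\frac\lambda2|x-\hat x|^2$, where $\hat x$ is an empirical mean as in Section 4.2, and sample each stage directly. By (F2), $V(\hat x)\le\min V+d^C$. The point $\hat x$ is at distance at least $e^{-C\Lambda^2}$ from the walls. So the integral at $\lambda_*$ is $(1+O(\eta))e^{-V(\hat x)}(2\pi/\lambda_*)^{n/2}$, which is at least $e^{-d^C}Z$. The schedule is constructed as in Lemma 4.2.

In total we must estimate $md^C$ numbers of the form $\log\mathbb Ew$. Take independent copies $w^{(1)},\dots,w^{(d)}$ of $\max(w,\frac34)$. The estimator
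$$
-\sum_{j\le d}\frac1j\prod_{i\le j}(1-w^{(i)})
$$
is bounded by 1 and has bias $O(\eta)$. Average $d^C\varepsilon^{-2}$ copies at each stage, enlarging the pools accordingly. The errors are conditionally centered up to this bias, so their variances add. Chebyshev's inequality gives the claimed accuracy, and the cost follows as in part (a). ∎

## 5. Generalizations and Limitations

Theorem 2.2 does not require any squares. Consider a polytope in $[-1,1]^n$ with $m$ constraints that contains a ball of radius $e^{-L}$. Suppose we are given a tree decomposition of width $\tau$ in which each constraint lies in one bag. Recursive balanced separation gives a tree system of depth $O((\tau+1)\log n)$. An $\varepsilon$-approximate uniform sample therefore has expected cost
$$
(m+n)^{1+\delta}\big(\tau+L+\log((m+n)/\varepsilon)\big)^{C/\delta}.
$$
This is a sampling analogue of the linear programming result in [9], with an almost linear bound in place of a nearly linear one.

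The results have several limitations.

- The exponents $C$ are large, and we report no numerical experiments. Rounding errors are not analyzed.
- The rank assumption concerns all sibling blocks. For general fields in two or three spatial dimensions these ranks grow like a power of $N$, and the bound is then not almost linear.
- Expectations converge at the Monte Carlo rate. The quadrature of [15] remains preferable when the rank is very small and many digits are wanted.
- In almost linear time, Theorem 2.1(b) gives the log-probability within $O(\sqrt N)$. It does not give the probability itself to small relative error in that time.

## 6. Conclusions

A TMVN distribution whose covariance or precision is given with hierarchical rank $r$ can be sampled in an expected $N^{1+\delta}(rL)^{O(1/\delta)}$ real-arithmetic operations, including all preprocessing. Thus, at Monte Carlo accuracy, the exponential dependence on the rank in [15] is avoidable, at the price of a factor $N^\delta$. The algorithm balances the children of each node by linear tilts, merges their samples in few stages, and maintains a sparse preconditioner from force measurements.

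## Appendix

*Proof of Lemma 3.4.* For (a) and (b), change coordinates so that $\xi=\ell(Y)+\sigma\Xi$, with $\ell$ affine and $(Y,\Xi)$ isotropic. If $\sigma=0$, omit $\Xi$; part (b) is then trivial.

**(a)** By (F2), $|y|\le d^C(1+h_Y(y))$. The conditional density of $\Xi$ at $z$ is at most $\exp(d^C+h_Y(y)-|z|/d^C)$. Both terms of $\xi$ therefore satisfy the claimed bound.

**(b)** Let $h$ be the function in (F2) for $(Y,\Xi)$. Convexity, tested on the ball of radius $1/9$, gives $|\nabla h(x)|/9\le d^C+\nabla h(x)\cdot x$. Hence $\mathbb E|\nabla h|\le d^C$.

A density on the line with standard deviation $\sigma'$ has total variation at least $1/(2\sigma')$. So $\mathbb E[\operatorname{Var}(\Xi\mid Y)^{-1/2}]\le d^C$. Jensen's inequality gives $\mathbb E\operatorname{Var}(\Xi\mid Y)\ge d^{-C}$.

**(c)** Write $Y=(S,S')$. After a block triangular affine change of variables, assume $Y$ is isotropic. Put $\epsilon=d^{-5}$ and $s^+=(1+\epsilon)s$.

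Since $h_S(0)\le d$, convexity shows that the density of $(1+\epsilon)S$ is at least $e^{-2\epsilon d}$ times that of $S$. Thus $s$ is typical with probability at least $e^{-2\epsilon d}(1-d^{-4})\ge1-3d^{-4}$. Convexity also gives $h_S(s)\le d^5$ for typical $s$.

For such $s$, (F2) gives $\mathbb E[e^{h_Y/2}\mid S=s]\le e^T$ for some $T=d^C$. Put $\theta=1-1/T$, and define the log-concave functions
$$
G_t(s)=\int e^{-th_Y(s,z)}\,dz.
$$
By Jensen's inequality $G_\theta(s)\le e^2G_1(s)$, while $G_\theta(s^+)\ge G_1(s^+)$. Log-concavity gives
$$
-s\cdot\nabla\log G_\theta(s)\le\frac1\epsilon\log\frac{G_\theta(s)}{G_\theta(s^+)}\le\frac{2+d^5}\epsilon.
$$
Integrating by parts in $z$,
$$
\mathbb E\big[\omega_Y^+e^{h_Y/T}\mid S=s\big]=\frac{G_\theta(s)}{G_1(s)}\Big(1+d+\frac{\dim S'-s\cdot\nabla\log G_\theta(s)}\theta\Big)\le d^C.
$$
Finally, $(1+h_Y)^2\le CT^2e^{h_Y/T}$. ∎
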